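# Channel Capacity Is the Threshold for Compositional Communication with Large Vocabularies

Claude

*Autonomous unpublished manuscript*

## Abstract

A language is compositional if its messages split into words, one for each feature of the meaning. Noise is known to favor such languages when there are exactly as many messages as meanings. With more messages available, it might favor error-correcting codes instead. We determine which happens for symmetric noise, the per-feature cross-entropy loss, and a fixed number of independent uniform features whose common number of values grows exponentially with the message length. If the entropy per symbol exceeds the channel capacity, then for all sufficiently long messages *every* optimal language is *exactly* compositional. If it is below capacity, every optimal language differs from every compositional one in a constant fraction of its symbols.

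## 1 Introduction

In a signaling game, a sender describes an object and a receiver tries to recover its features. Kuciński et al. (2021) proposed noise in the channel as a cause of compositionality in such games. They proved that compositional languages are optimal among bijections between meanings and messages, when there is one symbol per feature and the receiver inverts the bijection.

A bijection leaves no room for redundancy, so it excludes the natural competitor of compositionality. Given spare room, a sender can protect all features jointly with an error-correcting code. Kuciński et al. point this out and ask for general conditions under which compositionality emerges. Their experiments also lie outside their theorem: messages outnumber meanings, the receiver is learned, and the loss is a sum of cross-entropies.

In this paper, we answer the question for that loss and their symmetric channel, in the limit of large vocabularies with a fixed number of independent uniform features. The sender may use any mapping and the receiver is optimal. Whenever messages are exponentially more numerous than meanings, there is a sharp transition at the noise level where capacity equals the entropy per symbol. With less noise, optimal languages are far from compositional. With more noise, they are compositional without a single irregular form, although reliable error correction remains possible for part of the meaning. The division of the message into words is itself a product of the optimization.

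## 2 Related work

Nowak and Krakauer (1999) explained word formation as a response to noise, and Plotkin and Nowak (2000) connected it to Shannon's coding theorem. Nowak et al. (2000) found a threshold for syntax that is driven by the cost of learning. Futrell and Hahn (2024) obtain systematic codes from a constraint on sequential prediction, and Freeborn (2025) obtains compositional understanding from the receiver's learning rule. The closest result to ours is Theorem 2 of Kuciński et al. (2021).

In information theory, Gastpar et al. (2003) characterize when uncoded transmission meets the Shannon limit. The Courtade–Kumar inequality was recently proved (Chen et al., 2026; Ky and Tran, 2026a; Mahdavifar and Beirami, 2026) and shown to be stable (Ky and Tran, 2026b). It settles our problem for bijective languages with binary features and symbols. It assumes that all messages are used equally often, so it does not cover spare room.

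We use soft covering (Wyner, 1975; Han and Verdú, 1993) and classical error exponents (Gallager, 1968). Our rectangle test is a relative of the tests for product states and direct sums (Harrow and Montanaro, 2013; Dinur and Golubev, 2019). Passing from approximate to exact structure through a penalized problem follows the idea of the selection principle of Cicalese and Leonardi (2012).

## 3 Noisy channel with spare room

Section 3.1 defines the game. Section 3.2 isolates the bias in the loss, and Section 3.3 gives the threshold. Proofs are in the appendices.

### 3.1 Language and compositionality

A meaning $F=(F_1,\dots,F_K)$ is uniform on $\{1,\dots,m\}^K$, where $K\ge2$. A *language* is any map $\ell$ from meanings to $\mathcal A^L$, where $|\mathcal A|=q\ge 2$. It is *compositional* if the positions can be partitioned into blocks $I_1,\dots,I_K$ so that

$$\ell(f)_{I_i}=w_i(f_i)\qquad\text{for all } f \text{ and } i,$$

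for some maps $w_i$, called *lexicons*. For example, if the features are an animal and an action, one block names the animal whatever the action is, and the other names the action. Blocks may be empty and lexicons need not be injective. For bijections with $m=q$ and $L=K$, this is the notion of Kuciński et al.

The channel independently replaces each symbol of $X=\ell(F)$, with probability $\epsilon\in(0,1-1/q)$, by a uniformly chosen different symbol. We write $Y$ for the output and $\rho$ for Hamming distance. The capacity, in nats, is

$$C=C(\epsilon)=\log q+(1-\epsilon)\log(1-\epsilon)+\epsilon\log\frac{\epsilon}{q-1}.$$

The receiver reports one distribution per feature and pays the sum of the cross-entropies. For the best receiver, the loss is

$$J(\ell)=\sum_{i=1}^K H(F_i\mid Y).$$

A language is *optimal* if it minimizes $J$ over all languages. Randomized senders do no better, because the loss is concave in the sender.

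### 3.2 The bias in the loss

Let $U$ denote the uniform distribution, $D$ relative entropy, and $\tau=\sum_iH(F_i|Y)-H(F|Y)\geq 0$. The mutual information between $F$ and $Y$ is $LC-D(P_Y\|U)$, so

$$G(\ell):=J(\ell)-K\log m+LC=\tau+D(P_Y\|U).\tag{1}$$

The loss therefore rewards a uniform output, and features that stay independent after the message is heard. Meeting both demands forces a division into words.

**Theorem 1.** *There is a constant $c=c(q,\epsilon,K)$ such that, for all $m$ and $L$ and every language $\ell$, some compositional $\ell_0$ satisfies*

$$\mathbb P\big(\ell(F)\ne\ell_0(F)\big)\le cL^2G(\ell).$$

### 3.3 Compositionality and channel capacity

**Theorem 2.** *Fix $q\geq2$, $K\ge2$ and $\epsilon\in(0,1-1/q)$. Let $m=m_L$ satisfy $(K\log m)/L\to R\in(0,\infty)$. The following hold for all sufficiently large $L$.*

*(a) If $C(\epsilon)<R$, every optimal language is compositional, with blocks satisfying $|I_i|\,C<\log m$.*

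*(b) If $C(\epsilon)>R$, then $\mathbb E\,\rho(\ell(F),\ell_0(F))\ge cL$ for every optimal $\ell$ and every compositional $\ell_0$. Here $c>0$ does not depend on $L$.*

For $R<\log q$, the transition occurs at the unique $\epsilon^*$ with $C(\epsilon^*)=R$. If binary messages are twice as long as necessary, then $\epsilon^*\approx0.11$.

The bound on the blocks says that each word is too short to be decoded reliably. It also shows that every feature receives a constant fraction of the message when $(1-1/K)R<C<R$.

In case (a), the minimum of $G$ is exponentially small. By Theorem 1, any language within $o(L^{-2})$ of the optimal loss is then compositional on all but a vanishing fraction of meanings. The main difficulty is to remove the exceptions for an optimal language. We show that irregular forms of total probability $p$ can improve the second term of (1) by at most $e^{-\Omega(L)}p$, and that they always cost more.

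## 4 Limitations

**Scale.** Theorem 2 is asymptotic, with $K$ fixed. It does not cover $C=R$ or the small games used in experiments.

**Model.** Features are independent and uniform, messages have fixed length, and noise is symmetric. We make no claim for other losses.

**Words.** The channel ignores order, so blocks need not be contiguous. When $C\le(1-1/K)R$, we do not exclude empty blocks.

**Learning.** The results describe optimal and nearly optimal languages. They do not show that training finds them.

## 5 Conclusions

For independent uniform features with large vocabularies and the per-feature cross-entropy loss, symmetric noise promotes both error correction and compositionality, in separate ranges. Joint coding is optimal while the whole meaning can be transmitted reliably. Once it cannot, every optimal language is made of words.

## A Approximate compositionality

### A.1 Tools

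In this appendix, implicit constants depend only on $q,\epsilon,K$. Put

$$\beta=\log\frac{(1-\epsilon)(q-1)}{\epsilon},\qquad \theta=1-\frac{q\epsilon}{q-1}.$$

Let $W_x(y)\propto e^{-\beta\rho(x,y)}$ be the output law for input $x$, and let $W\nu=\sum_x\nu(x)W_x$. We write $P[\phi]$ for the mean of $\phi$ under $P$, and $y\sim y'$ when $\rho(y,y')=1$.

The Hellinger distance is given by $h^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. It is a metric and contracts under Markov kernels. Its square is subadditive over products and satisfies $\mathrm{TV}^2\le h^2\le\min(D,2\,\mathrm{TV})$. Moreover,

$$P[\phi]\le2Q[\phi]+2h^2(P,Q)\qquad\text{for }0\le\phi\le1.\tag{2}$$

Call a function *Lipschitz* if it changes by $O(1)$ between neighbors. Posterior probabilities change by a factor of at most $e^{2\beta}$ between neighbors. Hence the logarithm of the posterior probability of a fixed nonempty set of meanings, or of pairs of meanings, is Lipschitz. By *concentration* we mean McDiarmid's bound for Lipschitz $\phi$:

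$$W_x\big(|\phi-W_x[\phi]|>t\big)\le2e^{-\Omega(t^2/L)}.$$

Let $\mathcal D_Q(\phi)=\sum_y\sum_{y'\sim y}Q(y)(\phi(y)-\phi(y'))^2$. We say that $Q$ has *Poincaré constant* $\Lambda$ if $\mathrm{Var}_Q\phi\le\Lambda\mathcal D_Q(\phi)$ for all $\phi$. A product of measures with constant $\Lambda$ has constant $\Lambda$. By the Efron–Stein inequality, $U$ and every $W_x$ have constant $1$.

### A.2 The rectangle test

A *replica* is a sample from the posterior of $F$ given $Y$, drawn independently given $Y$. Let $F'$ be a replica and $X'=\ell(F')$. Fix a feature $i$ and write $F=(a,b)$ and $F'=(a',b')$, where $a,a'$ are the values of feature $i$.

Replacing the posterior by the product of its marginals changes the joint law of $Y$ and $k$ samples by $h^2\le k\tau$. Under the product law, the coordinates of the samples can be recombined freely. With (2), this gives:

**(S)** Permuting the $a$'s, and separately the $b$'s, among a bounded number of samples changes their joint law with $Y$ by $h^2=O(\tau)$. It turns an event of probability $t$ into one of probability at most $2t+O(\tau)$.

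The rectangle $\{a,a'\}\times\{b,b'\}$ is *split* if each $\ell_j$, restricted to it, depends on at most one of its two arguments. For a position $j$, call the pair $(F,F')$

- *proper* if $X_j\ne X_j'$ and $\ell_j(a',b)=X'_j$;
- *improper* if $X_j\ne X_j'$ and $\ell_j(a',b)\ne X'_j$.

On a split rectangle, these say that $\ell_j$ varies with $a$ and with $b$, respectively. Both are then symmetric in $F,F'$. Let $s_{ij}(y)$ and $r_{ij}(y)$ be the probabilities of a proper and an improper pair given $Y=y$. Their sum is $d_j(y)=\mathbb P(X_j\ne X_j'\mid Y=y)$.

**Lemma 1.** *The rectangle is split except with probability $O(\tau)$. Moreover, $\mathbb E[r_{ij}s_{ij}]=O(\tau)$.*

*Proof.* The law of $(Y,F,F')$ is proportional to $W_{\ell(f)}(y)W_{\ell(f')}(y)/P_Y(y)$. Exchanging $a$ and $a'$ multiplies it by $T=\exp(\beta\sum_jn_j(y_j))$. Here $n_j(\alpha)$ is the number of occurrences of the symbol $\alpha$ in $(\ell_j(a',b),\ell_j(a,b'))$, minus the number in $(\ell_j(a,b),\ell_j(a',b'))$.

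If the rectangle is not split, some $n_j$ is nonconstant. Given $F,F'$ and the other output symbols, each value of $Y_j$ has probability $\Omega(1)$. So $|\log T|\ge\beta$ with conditional probability $\Omega(1)$. The first claim follows, since $\mathbb E(1-\sqrt T)^2=O(\tau)$ by (S).

Now take four samples $(a_k,b_k)$ and form the array $\ell_j(a_k,b_l)$. By (S), all its rectangles are split except with probability $O(\tau)$. Suppose they are. If two entries of a column differ, their rows are constant, and then every row is constant. So the first two samples cannot form a proper pair while the last two form an improper one. That event has probability $\mathbb E[r_{ij}s_{ij}]$. ∎

### A.3 From local to global structure

**Lemma 2.** *Let $I_1,\dots,I_K$ be a partition of the positions, and let $Q_i$ be laws on $\mathcal A^{I_i}$ with Poincaré constant $\Lambda\ge1$. Put*

$$Q=\bigotimes_iQ_i,\qquad\delta=\tau+D(P_Y\|Q),\qquad\sigma=\sum_i\sum_{j\in I_i}\mathbb E\,r_{ij}.$$

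*Then some compositional $\ell_0$ with these blocks satisfies $\mathbb P(\ell(F)\ne\ell_0(F))=O(\eta)$, where $\eta=\Lambda(\sigma+L\delta)$.*

*Proof.* Let $\pi_{k,y}$ be the posterior of $F_k$. Take $j\in I_i$ with $i\ne k$. Let $M_y$ and $M_y'$ be the laws of $(F_k,X_j)$ and $(F_k,X_j')$ given $Y=y$. We have $X_j'=\ell_j(a',b)$ unless the pair is improper or the rectangle is not split. Since $F_k$ is part of $b$, (S) gives

$$\mathbb E\,h^2(M_Y,M'_Y)=O(\mathbb E\,r_{ij}+\tau).$$

Changing $y$ to a neighbor $y'$ at position $j$ multiplies the posterior by a function of $X_j$ that is at most $e^{2\beta}$. Multiply $M_y$ and $M'_y$ by this function of their second coordinate. Their first marginals become $\pi_{k,y'}$ and $\pi_{k,y}$. Therefore

$$h^2(\pi_{k,y},\pi_{k,y'})\le e^{2\beta}h^2(M_y,M'_y).$$

Sum over all changes outside $I_k$ and pass from $P_Y$ to $Q$ by (2). The mean of the sum is $O(\sigma+L\delta)$. Apply the Poincaré inequality of $\bigotimes_{i\ne k}Q_i$ to each coordinate of $\sqrt{\pi_{k,y}}$. It shows that resampling $y$ outside $I_k$ changes $\pi_{k,y}$ by $O(\eta)$ in mean $h^2$. Fixing the best resampled value gives a kernel $\bar\pi_k$ that depends only on $y_{I_k}$ and satisfies $Q[h^2(\pi_k,\bar\pi_k)]=O(\eta)$.

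The law of $(F,Y)$ has relative entropy $\delta$ with respect to $Q(y)\prod_k\pi_{k,y}(f_k)$. It is therefore within $h^2=O(\eta)$ of

$$\prod_kQ_k(y_{I_k})\,\bar\pi_k(f_k\mid y_{I_k}).$$

Under this last law, $Y$ given $F=f$ has a law of the form $\bigotimes_kB_{k,f_k}$. Replacing its $F$-marginal by the true one at most doubles the distance $h$. Hence

$$\mathbb E\,h^2\big(W_{X_{I_k}},B_{k,F_k}\big)=O(\eta).$$

Let $w_k(f_k)$ be a word $w$ minimizing $h(W_w,B_{k,f_k})$. Distinct words have output laws at distance $\Omega(1)$, so $\mathbb P(X_{I_k}\ne w_k(F_k))=O(\eta)$. ∎

### A.4 Proof of Theorem 1

We may assume that $LG$ is below a small constant, since otherwise the bound is trivial. Fix a position $j$ and a small constant $d_0>0$.

If $d_j(y)<d_0$, some value $\alpha$ of $X_j$ has posterior probability above $1-d_0$. Obtain $y'$ by changing $y_j$ to $\alpha$, or away from $\alpha$ if $y_j=\alpha$. Then $P_Y(y')/P_Y(y)=e^{\pm\beta}+O(d_0)$, so

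$$P_Y(y)=O\Big(\big(\sqrt{P_Y(y)}-\sqrt{P_Y(y')}\big)^2\Big).$$

Summing over such $y$ gives

$$\mathbb P(d_j(Y)<d_0)=O(h^2(P_Y,U))=O(G).\tag{3}$$

Fix $i$ and let $S=\{r_{ij}\ge s_{ij}\}$. At a point with a neighbor on the other side of $S$, the values $r_{ij}$ and $s_{ij}$ are within a constant factor of each other. By (3) and Lemma 1, such points have probability $O(G)$ under $P_Y$, and by (2) also under $U$. The Poincaré inequality gives $U(S)U(S^c)=O(LG)$. If $S$ is the smaller side, then

$$\mathbb E\,r_{ij}\le P_Y(S)+\mathbb P(d_j<d_0)+2\,\mathbb E[r_{ij}s_{ij}]/d_0=O(LG).$$

Otherwise, the same argument gives $\mathbb E\,s_{ij}=O(LG)$.

Suppose the second case holds for every $i$. Under the product posterior, resampling any one feature then changes $\ell_j$ with probability $O(LG)$. Resampling the features in turn gives $\mathbb E\,d_j=O(LG)$, which contradicts (3).

So each $j$ can be assigned to a block $I_i$ with $\mathbb E\,r_{ij}=O(LG)$. Lemma 2 with $Q=U$ completes the proof. ∎

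## B Optimal lexicons

From now on, estimates hold for large $L$. Constants may also depend on $R$ and on parameters described as fixed.

Fix $\gamma_0>0$ and suppose that

$$n\le L,\qquad nC\le\log m-\gamma_0L.\tag{4}$$

Identify a lexicon of $m$ words of length $n$ with its empirical distribution $\mu$. Let $g(n)$ be the minimum of $D(W\mu\|U)$ over lexicons. For any distribution $\nu$ on $\mathcal A^n$, define its *potential* by $\psi_\nu(x)=W_x[\log(W\nu/U)]$.

**Lemma 3.** *There is $\lambda=e^{-\Omega(L)}$ such that, for every lexicon $\mu$ and every $\nu$ with $\psi_\nu\ge-1$,*

$$g(n)\le D(W\nu\|U)+\lambda\,\mathrm{TV}(\nu,\mu).$$

*In particular, taking $\nu=U$ gives $g(n)\le\lambda$.*

*Proof.* Put $T_x=W_x/(m\,W\nu)$. The function $\log T_x$ is Lipschitz and at most $\beta L$. Its $W_x$-mean is $nC-\psi_\nu(x)-\log m\le1-\gamma_0L$. By concentration, $W_x[\log(1+T_x)]\le\lambda/3$ for some $\lambda=e^{-\Omega(L)}$, uniformly in $x$ and $\nu$.

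Let $x_1,\dots,x_m$ be the words of $\mu$. Write $\nu=\frac1m\sum_a\nu_a$, where $\nu_a$ keeps $x_a$ with probability $1-t_a$ and otherwise redraws it from the normalization of $(\nu-\mu)_+$. The numbers $t_a$ have average $\mathrm{TV}(\nu,\mu)$.

Draw $\hat x_a\sim\nu_a$ independently to form a lexicon $\hat\mu$. Jensen's inequality over the words other than $\hat x_a$ gives

$$\mathbb E\,D(W\hat\mu\|U)\le D(W\nu\|U)+\frac1m\sum_a\mathbb E\,W_{\hat x_a}\!\left[\log\Big(1+\frac{W_{\hat x_a}-W\nu_a}{m\,W\nu}\Big)\right].$$

Redrawing contributes at most $t_a\lambda/3$ to the $a$-th term. Keeping contributes at most $W_{x_a}[(1-t_a)t_aT_{x_a}]$. Since $(1-t_a)T_{x_a}\le1$, this is at most $t_aW_{x_a}[\min(1,T_{x_a})]\le2t_a\lambda/3$. ∎

**Lemma 4.** *For every lexicon $\mu$ there are a distribution $\nu$, with potential $\psi$, and a number $\kappa\in[-\lambda,0]$ such that:*

1. *$\psi\ge\kappa$ everywhere;*
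2. *$\mu[\bar\psi]\ge g(n)$, where $\bar\psi=\min(\psi,\kappa+\lambda)$;*
3. *$Q=W\nu$ has Poincaré constant $O(L^2)$.*

*Proof.* Let $\nu$ minimize $D(W\nu\|U)+\lambda\,\mathrm{TV}(\nu,\mu)$ over all distributions, and put $\kappa=\min\psi$. Moving mass from $x$ to $x'$ changes the first term at rate $\psi(x')-\psi(x)$. Minimality therefore gives:

- $\psi\le\kappa+\lambda$ on the support of $\nu$;
- $\psi=\kappa$ where $\nu>\mu$;
- $\psi\ge\kappa+\lambda$ where $\nu<\mu$.

We also have $\kappa\le U[\psi]=-D(U\|Q)\le0$ and $0\le D(Q\|U)=\nu[\psi]\le\kappa+\lambda$. This proves $\kappa\in[-\lambda,0]$ and the first claim. The second follows from Lemma 3:

$$\mu[\bar\psi]=\nu[\psi]+(\mu-\nu)[\bar\psi]=D(Q\|U)+\lambda\,\mathrm{TV}(\nu,\mu)\ge g(n).$$

For the third claim, let $Q[\phi]=0$, $Q[\phi^2]=1$ and $\mathcal D_Q(\phi)=\eta^2$. We must show that $\eta=\Omega(1/L)$. Put

$$\Gamma(y)=\sum_{y'\sim y}\log\frac{Q(y)}{Q(y')},$$

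so that $|\Gamma|=O(L)$. The channel and summation over neighbors are both convolutions on $\mathbb Z_q^n$, so they commute. On the support of $\nu$ we get

$$W_x[\Gamma]=\sum_{x'\sim x}(\psi(x)-\psi(x'))\le qL\lambda.$$

Draw $x$ from $\nu$ and then $y$ from $W_x$. The Poincaré inequality for $W_x$ gives $\mathbb E(\phi(y)-W_x[\phi])^2\le\eta^2$. Hence $\mathbb E|\phi(y)^2-W_x[\phi]^2|\le2\eta$, and

$$Q[\phi^2\Gamma]\le O(L\lambda+L\eta).$$

Apply $s\log(s/t)\ge s-t+(\sqrt s-\sqrt t)^2$ to each term of $Q(y)\Gamma(y)$. With sums over ordered pairs of neighbors, the linear terms contribute

$$\sum Q(y)\big(\phi(y)^2-\phi(y')^2\big)=O(\sqrt L\,\eta)$$

by Cauchy–Schwarz and $Q(y)\le e^\beta Q(y')$. It follows that

$$\sum\phi(y)^2\big(\sqrt{Q(y)}-\sqrt{Q(y')}\big)^2=O(L\lambda+L\eta).$$

Now consider the unit vector $\chi=\phi\sqrt Q$. The Poincaré inequality for $U$ gives

$$1-\langle\chi,\sqrt U\rangle^2\le\sum(\chi(y)-\chi(y'))^2=O(L\lambda+L\eta+\eta^2).$$

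Since $\chi\perp\sqrt Q$, we have $\langle\chi,\sqrt U\rangle^2\le h^2(Q,U)\le\lambda$. Thus $\eta=\Omega(1/L)$. ∎

## C Optimality of compositional communication above capacity

We prove Theorem 2(a). Let $C<R$ and let $\ell$ be optimal.

### C.1 Irregular forms gain almost nothing

A compositional language has $\tau=0$. With optimal lexicons and block lengths $n_i$, it has $G=\sum_ig(n_i)$. Blocks of nearly equal length satisfy (4), so $G(\ell)\le e^{-\Omega(L)}$ by Lemma 3.

Take the blocks $I_i$ given by Theorem 1, and put $n_i=|I_i|$. Among compositional languages with these blocks, let $\ell_0$ minimize

$$p=\mathbb P(\ell(F)\ne\ell_0(F)).$$

Then $p\le e^{-\Omega(L)}$. The lexicons $\mu_i$ of $\ell_0$ satisfy $\mathrm{TV}(W\mu_i,U)\le p+\sqrt{G(\ell)}\le e^{-\Omega(L)}$.

We claim that every $n_i$ satisfies (4) for some fixed $\gamma_0$. Otherwise $\log m\le n_iC+o(L)$ along a subsequence. Fix $\epsilon'<\epsilon$ and consider the points within distance $\epsilon'n_i$ of some word. With $\mathrm{kl}$ denoting binary relative entropy, this set has probability

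- at least $e^{-n_i\mathrm{kl}(\epsilon'\|\epsilon)-o(L)}$ under $W\mu_i$;
- at most $me^{-n_iC(\epsilon')}\le e^{-n_i(C(\epsilon')-C)+o(L)}$ under $U$.

As $\epsilon'\uparrow\epsilon$, the first exponent vanishes quadratically and the second linearly. Since $n_i=\Omega(L)$, this contradicts the bound on total variation. The claim follows, and with it the bound on the blocks in Theorem 2(a).

Apply Lemma 4 to each $\mu_i$, obtaining $Q_i$ and $\psi_i$. Define $Q$ and $\delta$ as in Lemma 2. By (1),

$$G(\ell)=\delta+\sum_i\mathbb E\,\psi_i(X_{I_i}).$$

The range of $\bar\psi_i$ has length at most $\lambda$, so $\mathbb E\,\bar\psi_i(X_{I_i})\ge g(n_i)-\lambda p$. Optimality gives $G(\ell)\le\sum_ig(n_i)$. Therefore

$$\delta+\sum_i\mathbb E\big(\psi_i(X_{I_i})-\lambda\big)_+\le K\lambda p.\tag{5}$$

Suppose that $p>0$ for infinitely many $L$, and restrict attention to these. Call a quantity, or the probability of an event, *negligible* if it is at most $e^{-\Omega(L)}p$. By (5), $\delta$ and $\tau$ are negligible.

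**Lemma 5.** *$\mathbb E\,r_{ij}$ is negligible, uniformly in $i$ and $j\in I_i$.*

Given this lemma, Lemma 2 with $\Lambda=O(L^2)$ yields a compositional language with the same blocks that differs from $\ell$ with probability less than $p$. This contradicts the choice of $\ell_0$ and proves Theorem 2(a).

### C.2 Proof of Lemma 5

The argument of Appendix A.4 does not suffice, because the set where $d_j$ is small may have probability much larger than $p$. We use the potentials to control that set.

Fix $i$ and $j\in I_i$, and write $r,s,d$ without indices. We may assume $r\not\equiv0$. Then $r>0$ everywhere and $\ell_j$ is nonconstant. We use the following notation.

- $x(f)=\ell(f)_{I_i}$. In this proof, $X=x(F)$ and $X'=x(F')$.
- $w$ is the $i$-th lexicon of $\ell_0$. A meaning $(a,b)$ is *irregular* if $x(a,b)\ne w(a)$. This has probability at most $p$.
- $Y=(Z,V)$, where $Z=Y_{I_i}$. The *state* is $(X,V)$. Given $(F,V)$, the law of $Z$ is $W_X$.
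- For a function $\phi$ of the output, $\overline\phi(x,v)=W_x[\phi(\cdot,v)]$.
- $u_\alpha(y)=\mathbb P(X_j\ne\alpha\mid Y=y)$ and $\Phi(z,v)=\log\big(\mathbb P(Z=z\mid V=v)/U(z)\big)$.

We discard the negligible event that the rectangle is not split. An improper pair then satisfies

$$X_j=\ell_j(a,b)=\ell_j(a',b)\ne\ell_j(a,b')=X'_j.$$

So $(a,b)$ or $(a,b')$ is irregular, and (S) gives $\mathbb E\,r=O(p)$.

**Step 1: almost every state leaves doubt about position $j$.** Put $\eta=\theta\beta/4$. Call $(x,v)$ *good* if $\overline\Phi(x,v)\le\eta$ and $\overline\Phi(\tilde x,v)\ge-\eta$ for every $\tilde x$ that agrees with $x$ outside $j$, including $x$ itself.

The ratio $T=Q_i(Z)/\mathbb P(Z\mid V)$ lies between $e^{-\beta L}$ and $e^{\beta L}$. Hence

$$\mathbb E\log^2T\le O(L^2)\,\mathbb E(1-\sqrt T)^2=O(L^2\delta).$$

For each $\tilde x$ as above, $|\overline\Phi(\tilde x,v)-\psi_i(\tilde x)|\le e^\beta W_x[|\log T|]$. Markov's inequality, (5) and $\psi_i\ge-\lambda$ now show that the state is good outside a negligible event.

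Take such an $\tilde x\ne x$. Setting the $j$-th symbol of $y$ to $x_j$ rather than $\tilde x_j$ raises $\Phi$ by $\beta+O(u_{x_j}(y))$. Averaging gives

$$\overline\Phi(x,v)-\overline\Phi(\tilde x,v)=\theta\beta+O\big(\overline{u_{x_j}}(x,v)\big).$$

For a good state, the left side is at most $\theta\beta/2$. So good states satisfy, for a constant $c>0$,

$$\mathbb P(X_j'\ne X_j\mid X,V)=\overline{u_{X_j}}(X,V)\ge c,\qquad\overline{\log u_{X_j}}(X,V)\ge-O(\sqrt L).\tag{6}$$

The second bound follows by concentration, since $u_{X_j}(Y)\ge c/2$ with conditional probability at least $c/2$.

**Step 2: an irregular word is close to its regular neighbor.** We show that, for every fixed $\gamma>0$, it is negligible that $(a,b')$ is regular while $\rho(X,w(a))\ge\gamma L$.

On this event $F$ is irregular. By Step 1 and (S), we may assume that $(X,V)$ and $(w(a),V)$ are good. Let $\Delta$ be the set of positions where $X$ and $w(a)$ differ. These positions vary with $b$, so splitting forces $X'_\Delta=w(a)_\Delta$.

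Condition on $(F,V)$, and write $x,w,v$ for $X,w(a),V$. Let $\zeta(z)$ be the posterior probability, at $(z,v)$, that the word agrees with $w$ on $\Delta$. It suffices to prove $W_x[\zeta]\le e^{-\Omega(L)}$. We may assume $\zeta>0$.

Obtain $\tilde z$ from $z$ by transposing the symbols $x_k$ and $w_k$ at each $k\in\Delta$. Then $W_w(\tilde z)=W_x(z)$. The ratio $P_Y(\tilde z,v)/P_Y(z,v)$ is a posterior mean of likelihood ratios. Keeping only the words counted by $\zeta$ gives

$$\Phi(\tilde z,v)-\Phi(z,v)\ge\log\zeta(z)+\log\frac{W_x(z)}{W_w(z)}.$$

Average over $z\sim W_x$, under which $\tilde z$ has law $W_w$. Goodness yields $W_x[\log\zeta]\le2\eta-\theta\beta|\Delta|$. Concentration completes the step.

**Step 3: the output is typical for both ends of an improper pair.** We show that, for Lipschitz $\phi$ and every fixed $\gamma>0$, it is negligible that the pair is improper and

$$|\phi(Y)-\overline\phi(X,V)|>\gamma L.$$

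By symmetry, the same then holds with $X'$.

By concentration, it is negligible that $F$ is irregular and this deviation exceeds $\gamma L/2$. By (S), the same holds with $(a,b')$ in place of $F$. If the pair is improper and $F$ is regular, then $(a,b')$ is irregular. Step 2, with $b$ and $b'$ exchanged, lets us assume $\rho(X,x(a,b'))\le\gamma'L$ for any fixed $\gamma'>0$. The two means of $\phi$ then differ by $O(\gamma'L)$. Choose $\gamma'$ small.

**Step 4: improper pairs occur where $r$ is large.** Fix $\gamma>0$ with $\tau\le e^{-5\gamma L}p$, and put $N=\overline{\log r}$. We claim that

$$\mathbb P\big(\text{improper},\ N(X,V)<-\gamma L\big)\ \text{is negligible}.\tag{7}$$

Put $t=e^{-\gamma L/2}$. Consider an improper pair with $d(Y)<t$. The most likely symbol $\alpha$ at position $j$ has $u_\alpha(Y)<t$. There are three cases.

- If $X_j=\alpha$ or $X_j'=\alpha$, the event is negligible by (6) and Step 3, applied to the $q$ functions $\log u_\alpha$.
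- If neither equals $\alpha$ and $F$ is irregular, the probability is at most $pt$, since $X'_j\neq\alpha$.
- Otherwise $(a,b')$ is irregular and $\ell_j(a',b)\ne\alpha$. By (S), this has probability at most $2pt+O(\tau)$.

So we may assume $d(Y)\ge t$. Also, $\mathbb P(\text{improper},\,s(Y)\ge t/2)\le2\,\mathbb E[rs]/t$ is negligible. Thus we may assume $r(Y)\ge t/2$. Step 3 for $\log r$, with tolerance $\gamma L/4$, proves (7).

**Step 5: the states with large $N$ form an almost closed set.** Define the events

$$\mathcal T=\{N\ge-3\gamma L\},\qquad\mathcal S=\{N\ge-2\gamma L\},\qquad\mathcal B=\{-3\gamma L\le N<-\gamma L\},$$

with $N$ evaluated at $(X,V)$. Given a state in $\mathcal T$, concentration gives $r(Y)\ge e^{-4\gamma L}$ except with probability $e^{-\Omega(L)}$. Hence

$$\mathbb P(\text{proper},\mathcal T)\le e^{4\gamma L}\,\mathbb E[rs]+e^{-\Omega(L)}\,\mathbb P(\mathcal T).$$

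By (6), $c\,\mathbb P(\mathcal T)\le\mathbb E\,r+\mathbb P(\text{proper},\mathcal T)$ up to a negligible term. So $\mathbb P(\mathcal T)=O(p)$, and $\mathbb P(\text{proper},\mathcal T)$ is negligible. On $\mathcal B$, both proper and improper pairs are now negligible. By (6), so is $\mathbb P(\mathcal B)$.

Call $(F,F')$ *crossing* if $\mathcal S$ holds for $F$ but fails for $F'$. A proper crossing pair is negligible by the last paragraph. An improper one is negligible by (7), applied to $X'$. So for some fixed $\gamma_1>0$,

$$\mathbb P(\text{crossing},\ X_j\ne X_j')\le e^{-2\gamma_1L}p.$$

For a crossing pair with $X_j=X_j'$, draw another replica $F''$. It differs from both at position $j$ with probability $u_{X_j}(Y)$. When it does, $(F,F'')$ or $(F'',F')$ is a crossing pair that differs at $j$. Therefore

$$\mathbb P(\text{crossing},\ X_j=X_j')\le2e^{-\gamma_1L}p+\mathbb P\big(\mathcal S,\ u_{X_j}(Y)<e^{-\gamma_1L}\big).$$

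The last term is negligible by (6), concentration and $\mathbb P(\mathcal S)=O(p)$.

Put $\phi(y)=\mathbb P(\mathcal S\mid Y=y)$. The probability of crossing is $\mathbb E[\phi(1-\phi)]$, and we have shown that it is negligible.

**Step 6: the Poincaré inequality excludes such a set.** The function $N(x,\cdot)$ is Lipschitz. So when $y$ moves to a neighbor $y'$, only meanings in $\mathcal B$ can enter or leave $\mathcal S$. This gives

$$\phi(y')\le e^{2\beta}\big(\phi(y)+\mathbb P(\mathcal B\mid y)\big),$$

and the same bound with $1-\phi$ in place of $\phi$. Consequently,

$$|\phi(y)-\phi(y')|=O\big(\phi(y)(1-\phi(y))+\mathbb P(\mathcal B\mid y)\big).$$

By Step 5 and (2), both $Q[\phi(1-\phi)]$ and $\mathcal D_Q(\phi)$ are negligible. Since $Q$ has Poincaré constant $O(L^2)$, so is

$$Q[\phi](1-Q[\phi])=\mathrm{Var}_Q\phi+Q[\phi(1-\phi)].$$

We know that $Q[\phi]=O(p)\le1/2$. Hence $Q[\phi]$ is negligible, and by (2) so is $\mathbb P(\mathcal S)$. Finally, (7) bounds $\mathbb E\,r$ by $\mathbb P(\mathcal S)$ plus a negligible term. ∎

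## D Failure of compositionality below capacity

We prove Theorem 2(b). Let $0<R<C$, and define $d\in(\epsilon,1-1/q)$ by $C(d)=R$. Put $t=e^{\beta/2}$ and

$$\zeta=\frac{2t+q-2}{t^2+q-1}<1,$$

the Bhattacharyya coefficient of two distinct inputs. We use two classical results (Gallager, 1968, Chapter 5), specialized to our channel. They concern the average error probability of codes of length $n$ whose rates tend to $R$.

- **Sphere packing.** Every such code has error at least $e^{-n(E_{\rm sp}(R)+o(1))}$, where $E_{\rm sp}(R)=\mathrm{kl}(d\|\epsilon)$ is positive and convex in $R$.
- **Random coding and expurgation.** Some such codes have error at most $e^{-n(E(R)-o(1))}$. For certain $0<R_1\le R_2<C$, the function $E$ equals $d\log(1/\zeta)$ on $(0,R_1]$, is affine on $[R_1,R_2]$, and equals $E_{\rm sp}$ on $[R_2,C)$.

**Lemma 6.** *$E_{\rm sp}(R)<2E(R)$ for $0<R<C$.*

*Proof.* This is clear on $[R_2,C)$. By convexity of $E_{\rm sp}$, it remains to treat $(0,R_1]$.

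The function $d\mapsto\mathrm{kl}(d\|\epsilon)-2d\log(1/\zeta)$ is convex and negative at $d=\epsilon$. So it suffices to show that it is nonpositive at $d=1-1/q$. After substitution, this reads

$$(2t+q-2)^{2q-2}\le q^q\,t^2\,(t^2+q-1)^{q-2}.$$

Equality holds at $t=1$. The logarithm of the ratio of the right side to the left has derivative

$$\frac{2(q-1)(q-2)(t-1)^2}{t\,(t^2+q-1)(2t+q-2)}\ge0.\qquad∎$$

*Proof of Theorem 2(b).* Encode the whole meaning with one good code. Since $J\le K\,H(F|Y)$, Fano's inequality gives

$$\min J\le e^{-L(E(R)-o(1))}.\tag{8}$$

Suppose that $\mathbb E\,\rho(\ell(F),\ell_0(F))\le cL$ for a compositional $\ell_0$. Some block $I_i$ of $\ell_0$ has at most $n=\lfloor L/K\rfloor\le L/2$ positions. Write meanings as $(a,b)$, with $a$ the value of feature $i$. By Markov's inequality, for at least half of the values $b$ there are $\lceil m/2\rceil$ values $a$ with

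$$\rho(\ell(a,b),\ell_0(a,b))\le4cL.$$

Fix such a $b$. The corresponding messages $\ell_0(a,b)$ vary only within $n$ positions, so they form a code of length $n$ and rate $R+o(1)$. The other output symbols are independent of $a$. Any decoder of $a$ therefore has average error at least $e^{-n(E_{\rm sp}(R)+o(1))}$ on these messages.

For these meanings, $W_{\ell(a,b)}\ge e^{-4\beta cL}W_{\ell_0(a,b)}$. Also, $H(F_i|Y)$ is at least the error probability of the best decoder of $F_i$. Hence

$$J(\ell)\ge\tfrac14\exp\Big(-L\big(\tfrac12E_{\rm sp}(R)+4\beta c+o(1)\big)\Big).$$

By Lemma 6, we can choose $c>0$ so that this exceeds the bound (8) for all large $L$. Then $\ell$ is not optimal. ∎
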